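# The Price of Subnet-Drift in D2D-Enabled Fog Learning: A Delay-Matched Tracking Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** In semi-decentralized federated learning (SD-FL), subnets of clients run $K$ rounds of device-to-device (D2D) communication between consecutive device-server (DS) exchanges. The non-convex guarantee for semi-decentralized gradient tracking (SD-GT) asks for order $L\Delta/(p^2q\epsilon^2)$ DS exchanges however large $K$ is, where $p$ and $q$ measure sampling and connectivity. We give a method whose guarantee does not depend on the sampling rule. As $K$ grows, its DS cost falls to $O(1+\delta_1\Delta/\epsilon^2)$, where $\delta_1\le 2L$ is the curvature mismatch between the subnet losses and the global loss. We also prove a lower bound against all randomized algorithms. Once $K$ reaches the subnet diameter, the bounds agree within a squared logarithm on every bidirectional network without a dominant subnet. They agree within a constant when the subnets are rings, grids or graphs of bounded diameter.

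## I. Introduction

Federated learning trains a model on the data of $n$ clients by solving

$$\min_{x\in\mathbb R^d}f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}f_i(x;\xi).\tag{1}$$

We take the losses to be $L$-smooth and possibly non-convex, with gradient variance at most $\sigma^2$. From a point $x^0$ with $f(x^0)-\inf f\le\Delta$, we seek $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$.

### A. Semi-Decentralized FL and the Cost of Subnet-Drift

SD-FL [3] uses cheap D2D links to save expensive DS exchanges. Between exchanges, however, each subnet drifts toward its own optimum. Chen, Wang and Brinton [1] introduced SD-GT, which corrects this drift with two tracking terms and needs no bound on gradient diversity. The journal version of their main theorem [2, Theorem 1 and Corollary 1] states that

$$T=O\left(\frac{L\Delta\sigma^2}{nK\epsilon^4}+\frac{L\Delta\sigma}{p^2q\sqrt K\epsilon^3}+\frac{L\Delta}{p^2q\epsilon^2}\right)\tag{2}$$

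global rounds suffice. The last term does not decrease with $K$. Even removing $p$ and $q$ would leave one DS exchange per step of gradient descent. This leads to our question:

*On a given network, how many DS exchanges can D2D communication replace?*

### B. Outline and Summary of Contributions

- We develop Delay-Matched Gradient Tracking (DM-GT), which works under any rule that samples at least one client per subnet (Sec. III).
- We bound its complexity under the assumptions of [1] (Theorem 1). For $K$ at least the subnet diameter, the bound is
$$T=O\left(1+\frac{\Delta}{\epsilon^2}\min\left\{L+\frac{L\sigma^2}{nK\epsilon^2},\ \ \delta_1+\min_v\frac{L\tau_v+\delta_2\bar D_v}{K}\right\}\right).\tag{3}$$
Here $\delta_1\le\delta_2\le2L$ are the curvature mismatches of subnets and of clients, $\tau_v$ is the time client $v$ needs to collect a minibatch, and $\bar D_v$ is its mean distance to its subnet.
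- We show that (3) is optimal network by network, up to the factors in the abstract (Theorem 2 and Corollary 2). The proof uses a hard function whose links have varying scales, so that noise and heterogeneity cannot be handled in separate parts of the network.

## II. Related Works

**Hierarchical FL.** Besides [1], [2], drift correction has been studied with randomly timed server access [4] and with a tree of servers [5]. Server rounds that reach only sampled devices are analyzed in [6]. Our division of the correction into an in-subnet term $z$ and an inter-subnet term $y$ comes from [1].

**Similarity for communication efficiency.** Replacing smoothness by a curvature mismatch goes back to DANE [7] and SCAFFOLD [8]. On star networks, non-convex results appear in [9], [10], and recent analyses include [11], [12]. Evaluating expensive gradients less often is the principle of gradient sliding [13], which [14] applies to two groups of clients in a strongly convex problem. To our knowledge, no earlier work determines how two levels of mismatch, gradient noise and the D2D graph interact.

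**Relaying and lower bounds.** We borrow tree relaying from [15]. The idea of one client collecting a minibatch from nearby clients is from Fragile SGD [16], which is optimal for identical losses within a factor $\log n$ among zero-respecting methods. Our lower bound builds on zero-chains and random embeddings [17], stochastic zero-chains [18], graph oracle models [19], and the splitting of a chain between machines [20]. A link activated by several coordinates appears, in another form, in [21].

## III. Proposed Method

We describe the network (Sec. III-A), the algorithm (Sec. III-B), and two special cases (Sec. III-C).

### A. Network Model and Timescales

The clients form subnets $\mathcal C_1,\dots,\mathcal C_S$ of sizes $m_s$, and $m=\max_sm_s$. In a *D2D round*, each client evaluates one stochastic gradient and then transmits to its neighbors. A *global round* consists of $K$ D2D rounds and one DS exchange. In that exchange the server selects $h_s\ge1$ clients of each subnet, receives their messages, and replies to them.

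Let $\operatorname{dist}(i,j)$ be the larger of the two one-way hop counts between $i$ and $j$, taken to be infinite across subnets. Let $D$ be the largest subnet diameter and $\mathcal B(v,r)=\{i:\operatorname{dist}(v,i)\le r\}$. For $v\in\mathcal C_s$, put

$$B=1+\frac{\sigma^2}{\epsilon^2},\qquad \tau_v=\min_{r=0,1,\dots}\Big\{r+\frac{B}{|\mathcal B(v,r)|}\Big\},\qquad \bar D_v=\frac1{m_s}\sum_{i\in\mathcal C_s}\operatorname{dist}(v,i).$$

Note that $\tau_v\ge1$. For a set $\mathcal A$ of clients, $F_{\mathcal A}$ denotes the average of their losses.

### B. Learning Model

Fix a *leader* $v\in\mathcal C_s$ and a radius $r$ attaining $\tau_v$. Set

$$\mathcal A=\mathcal B(v,r),\qquad b=\lceil100B/|\mathcal A|\rceil,\qquad\tau=2r+2b=O(\tau_v).$$

Time is divided into slots of $\tau$ D2D rounds. The leader takes one step per slot.

**In-subnet Updates.** At the start of slot $l$, the leader sends $x^l$ down a shortest-path tree. On receiving it, client $i$ computes the mean $g_i^l$ of $b$ fresh stochastic gradients at $x^l$. It sends $g_i^l$ back along a shortest-path tree, in which each relay forwards the sum of what it has just received or computed.

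If $\varrho_i\le2\operatorname{dist}(v,i)$ is the round-trip hop count, then $g_i^l$ arrives in slot $l+\lambda_i$, where

$$\lambda_i=\lceil(\varrho_i+b)/\tau\rceil-1.$$

During slot $l$ the leader therefore receives $\sum_{i\in\mathcal C_s}g_i^{l-\lambda_i}$. Since $\lambda_i=0$ on $\mathcal A$, a second sum gives it $g^l_{\mathcal A}=|\mathcal A|^{-1}\sum_{i\in\mathcal A}g_i^l$. It compares each delayed gradient with the stored value of $g_{\mathcal A}$ having the *same delay*:

$$z^l=\frac1{m_s}\sum_{i\in\mathcal C_s}\big(g_i^{l-\lambda_i}-g_{\mathcal A}^{l-\lambda_i}\big).\tag{4}$$

**Global Aggregation.** Let $P=\lceil(5D+2K+b)/\tau\rceil$. Whenever $P$ divides $l$, the following procedure runs in the background.

1. The point $x^l$ spreads through $\mathcal C_s$, passes through the server at the next DS exchange, and is flooded through the other subnets. This takes at most $2D+K$ rounds.
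2. The clients of those subnets compute $g_i^l$, in $b$ rounds.
3. Each subnet adds its vectors $g_i^l$ along a tree and floods the sum, in at most $2D$ rounds.
4. At the next DS exchange the server collects these sums and returns their total, which is flooded to the leader. This takes at most $K+D$ rounds.

Every client of a subnet holds the vector to be uploaded, so it does not matter who is sampled. Let $\hat l$ be the largest multiple of $P$ with $\hat l+P-1\le l$. At the end of slot $l$, the leader sets

$$y^l=\frac1n\sum_{i=1}^ng_i^{\hat l}-\frac1{m_s}\sum_{i\in\mathcal C_s}g_i^{\hat l},\qquad \hat g^l=g^l_{\mathcal A}+z^l+y^l,\qquad x^{l+1}=x^l-\gamma\hat g^l.\tag{5}$$

> **Algorithm 1: DM-GT**
>
> 1. Run slots $l=-P,\dots,-1$ with $x^l=x^0$, taking no steps.
> 2. Run slots $l=0,\dots,M-1$ with updates (4) and (5).
> 3. Send the server a point $\hat x$ drawn uniformly from $x^0,\dots,x^{M-1}$.

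DM-GT also has a *server mode*, which is minibatch SGD. Each step waits for one global aggregation with $b=\lceil100B/n\rceil$ and uses $\hat g^l=\frac1n\sum_ig_i^l$. In both modes a message contains $O(1)$ vectors.

### C. Connection with Existing Methods

**Case 1: Singleton subnets ($S=n$).** Here $z^l=0$, and (5) is a delayed form of the bias-corrected local step of [10].

**Case 2: Identical losses.** The terms $y^l$ and $z^l$ can be dropped, which leaves a synchronous form of Fragile SGD [16].

## IV. Analysis and Optimization

Sec. IV-A lists the assumptions, Sec. IV-B proves the bounds, and Sec. IV-C uses them to choose $K$. Supporting lemmas are in the Appendix. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### A. Convergence Analysis Assumptions

We use the three non-convex assumptions of [1]. A function is $L$-smooth if its gradient is $L$-Lipschitz.

**Assumption 1 (Smoothness).** Every $f_i$ is $L$-smooth.

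**Assumption 2 (Mixing).** The graph of subnet $s$ is strongly connected and supports a doubly stochastic matrix $W_s$ with $\|W_s-\mathbf 1\mathbf 1^\top/m_s\|_2^2\le1-q$, where $q\in(0,1]$.

**Assumption 3 (Variance).** Stochastic gradients are unbiased, use independent samples, and have variance at most $\sigma^2$.

Let $0\le\delta_1\le\delta_2\le2L$ be such that

$$F_{\mathcal C_s}-f\text{ is }\delta_1\text{-smooth for all }s,\qquad f_i-f\text{ is }\delta_2\text{-smooth for all }i.\tag{6}$$

This is no restriction, since $\delta_1=\delta_2=2L$ always works. Nor does (6) bound gradient diversity. In least squares, for example, $\delta_1$ and $\delta_2$ do not depend on the labels.

### B. Convergence Analysis Results

**Theorem 1 (Non-convex upper bound).** *Let Assumptions 1–3 hold, and define*

$$\Lambda_v=L\tau_v+\delta_2\bar D_v,\qquad \mathcal R=\min\Big\{L\Big(K+D+\frac Bn\Big),\ \ \delta_1(K+D)+\min_v\Lambda_v\Big\}.$$

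*For every $K\ge1$ and every sampling rule, DM-GT with suitable parameters achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ within*

$$T=O\Big(1+\frac DK+\frac{\Delta\,\mathcal R}{K\epsilon^2}\Big)$$

*global rounds.*

*Proof.* We may assume $\epsilon^2\le2L\Delta$, since otherwise $x^0$ is accurate enough. For a random sequence $a$, write $\|a\|_M^2=\frac1M\sum_{l=0}^{M-1}\mathbb E\|a^l\|^2$. Take a leader minimizing $\Lambda_v$.

Since $b\le\tau/2$, we have $\lceil(\varrho+b)/\tau\rceil-1\le2\varrho/\tau$ for all $\varrho\ge0$. Hence

$$\lambda_i\le\frac{4\operatorname{dist}(v,i)}\tau,\qquad l-\hat l\le2(P-1)\le\frac{20(K+D)}\tau.\tag{7}$$

Replacing each stochastic gradient in $\hat g^l$ by the true gradient at the same point gives

$$\bar g^l=\nabla F_{\mathcal A}(x^l)+\frac1{m_s}\sum_{i\in\mathcal C_s}\nabla(f_i-F_{\mathcal A})(x^{l-\lambda_i})+\nabla(f-F_{\mathcal C_s})(x^{\hat l}).$$

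The errors $g_i^l-\nabla f_i(x^l)$, ordered by $l$ and then by $i$, are martingale differences with second moment at most $\sigma^2/b$. The difference $\hat g^l-\bar g^l$ has five parts: one from $g_{\mathcal A}^l$ and two from each of $z^l$ and $y^l$. Up to sign, each part is an average of at least $|\mathcal A|$ distinct errors, or a convex combination of such averages. Thus

$$\|\hat g-\bar g\|_M\le5\sigma/\sqrt{100B}\le\epsilon/2.$$

If all arguments in $\bar g^l$ were $x^l$, it would equal $\nabla f(x^l)$. So (6) gives

$$\|\bar g^l-\nabla f(x^l)\|\le\frac{2\delta_2}{m_s}\sum_{i\in\mathcal C_s}\|x^l-x^{l-\lambda_i}\|+\delta_1\|x^l-x^{\hat l}\|.$$

Put $\hat g^l=0$ for $l<0$. Then $\|x^l-x^{l-a}\|\le\gamma\sum_{k=1}^a\|\hat g^{l-k}\|$, and delaying $\hat g$ does not increase its norm $\|\cdot\|_M$. By (7) and the triangle inequality,

$$\|\hat g-\nabla f(x)\|_M\le\frac\epsilon2+\gamma\Gamma\|\hat g\|_M,\qquad\Gamma=\frac{8\delta_2\bar D_v+20\delta_1(K+D)}\tau.$$

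Lemma 1 gives the required accuracy with $\gamma=1/(2(L+\Gamma))$ and $M=\lceil8(L+\Gamma)\Delta/\epsilon^2\rceil$. The number of D2D rounds is at most

$$(P+M)\tau+D+K=O\Big(K+D+\frac\Delta{\epsilon^2}\big(\Lambda_v+\delta_1(K+D)\big)\Big).$$

In server mode, Lemma 1 applies with $\Gamma=0$, and each step takes $O(K+D+B/n)$ rounds. Choosing the better mode proves the theorem. ∎

**Corollary 1.** *There is an absolute constant $C$ such that, for $T\ge C(1+D/K)$, DM-GT can be tuned to give*

$$\mathbb E\|\nabla f(\hat x)\|^2=O\left(\frac{(1+D)L\Delta}{KT}+\min\left\{\frac{L\Delta}T+\sqrt{\frac{L\Delta\sigma^2}{nKT}},\ \ \frac{\delta_1\Delta}T+\sqrt{\frac{L\Delta\sigma^2}{mKT}}\right\}\right).$$

*Moreover, $D\le1+2q^{-1}\ln m$.*

*Proof.* A client of a largest subnet has $\tau_v\le D+B/m$ and $\bar D_v\le D$. Insert these bounds in Theorem 1, use $\delta_1,\delta_2\le2L$, and solve for $\epsilon^2$. For the last claim, each entry of $W_s^r$ is within $e^{-qr/2}$ of $1/m_s$, so it is positive once $r>2q^{-1}\ln m$. ∎

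To compare with (2), recall that $p=\min_s\{1-(1-h_s/m_s)^2\}$. If $K\ge p^2\ln m$, then $1+D/K\le4/(p^2q)$, so Theorem 1 implies (2) without its middle term. For smaller $K$, a standard variant of server mode does the same, apart from a one-time cost of $O(1+D/K)$ rounds (Lemma 6).

The main gain comes from the second entry of $\mathcal R$. As $K\to\infty$, our bound tends to $O(1+\delta_1\Delta/\epsilon^2)$, while (2) tends to $L\Delta/(p^2q\epsilon^2)$. On rings with Metropolis weights and one sampled client each, the coefficient of $\Delta/\epsilon^2$ falls from order $m^4L$ to $\delta_1$.

For the converse, call an algorithm *$\epsilon$-accurate* if, after $T\ge1$ global rounds, it achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ on all instances with the given $L,\delta_1,\delta_2,\sigma,\Delta$, in every dimension. It may be randomized, query arbitrary points, send messages of any size, and contact all clients at every DS exchange.

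**Theorem 2 (Non-convex lower bound).** *Suppose the D2D links are bidirectional and $\epsilon^2\le c_0L\Delta$, where $c_0>0$ is absolute. For each subnet, fix $\alpha_s\in(0,1]$ and sets $A_s,A_s'\subseteq\mathcal C_s$ of size at least $\alpha_sm_s$. Let $J$ be the number of distinct values among the $\alpha_s$. For $v\in\mathcal C_s$, put $e_v=\min\{2K,\operatorname{dist}(v,A_s)+\operatorname{dist}(v,A_s')\}$, and let*

$$\Psi=\min\Big\{LK,\ \min_s\min_{v\in\mathcal C_s}\big(L\tau_v+\alpha_s\delta_2e_v\big)\Big\}.$$

*Then every $\epsilon$-accurate algorithm satisfies*

$$KT=\Omega\left(\frac\Delta{\epsilon^2}\Big(\frac{LB}n+\delta_1K\,\mathbf 1\{m\le2n/3\}+\frac\Psi J\Big)\right).$$

*Proof.* For gradient queries $\mathsf e$ and $\mathsf p$ made in D2D rounds $t<t'$, write $\mathsf e\prec\mathsf p$ if their clients are within distance $t'-t$, or if a DS exchange occurs between them. We then say that $\mathsf e$ is in the *past* of $\mathsf p$. This relation is transitive, and a query can depend only on responses in its past. We regard the output as a query in round $KT+1$.

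A *chain* has links $j=1,\dots,N$, with scales $\theta_j\ge1$ and weights $c_{ij}\ge0$. Adjacent scales differ by a factor of at most 2, and $\frac1n\sum_ic_{ij}=1$. Some links are declared *noisy*; these must have $\theta_j=1$ and all $c_{ij}=1$. The chain is *admissible* if, for all $i,j,s$,

$$\sum_j\theta_j\le\Sigma_0:=\frac{c_0L\Delta}{\epsilon^2},\qquad|c_{ij}-1|\le\frac{\theta_j\delta_2}L,\qquad\Big|\frac1{m_s}\sum_{i\in\mathcal C_s}c_{ij}-1\Big|\le\frac{\theta_j\delta_1}L.\tag{8}$$

For every admissible chain, Lemma 4 provides queries

$$\mathsf e_1\prec\mathsf p_1\preceq\mathsf e_2\prec\mathsf p_2\preceq\dots\preceq\mathsf e_N\prec\mathsf p_N\tag{9}$$

with two properties:

- **(P1)** The client $i$ making $\mathsf e_j$ has $c_{ij}>0$.
- **(P2)** If link $j$ is noisy, then $\Omega(B)$ queries in the past of $\mathsf p_j$ are made no earlier than $\mathsf e_j$.

We apply this to three chains.

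*First term.* Take $N=\lfloor\Sigma_0\rfloor\ge\Sigma_0/2$ noisy links. The sets of queries in (P2) are disjoint, so $nKT=\Omega(B\Sigma_0)$.

*Second term.* Suppose $\delta_1>0$ and $m\le2n/3$. The subnets can be divided into two groups, each with at least $n/3$ clients. Use the scale $\theta=2L/\delta_1$ throughout. Give odd links equal weights on the first group and zero weight elsewhere, and treat even links likewise with the second group. Then $|c_{ij}-1|\le2$, so $N=\lfloor\Sigma_0/\theta\rfloor$ links are admissible.

By (P1), a DS exchange separates $\mathsf e_j$ from $\mathsf e_{j+1}$. Hence $\Sigma_0/\theta\le N+1\le T+2\le3T$.

*Third term.* Suppose link $j$ is noisy, client $v$ makes $\mathsf p_j$ exactly $t$ rounds after $\mathsf e_j$, and no DS exchange intervenes. Then (P2) gives $t|\mathcal B(v,t)|=\Omega(B)$. Since $\tau_v\le t+B/|\mathcal B(v,t)|$, we obtain

$$t=\Omega(\tau_v).\tag{10}$$

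Call a subnet *slow* if all its clients have $L\tau_v\ge\Psi/2$, and *fast* otherwise. A fast subnet has $2K\alpha_s\delta_2\ge\Psi/2$. For each value $\alpha$ occurring among fast subnets, let $Q_\alpha$ be the least member of $\{1,2,4,\dots\}$ that is at least $L/(\alpha\delta_2)$. Then

$$Q_\alpha\le\frac{2L}{\alpha\delta_2}\le\frac{8LK}\Psi.\tag{11}$$

Let $Q_*$ be the largest $Q_\alpha$, or 1 if every subnet is slow. In both cases $Q_*\le8LK/\Psi$.

An *$\alpha$-segment* consists of three consecutive parts:

1. a ramp of links with scales $1,2,4,\dots,Q_\alpha,\dots,4,2,1$;
2. $Q_\alpha$ noisy links;
3. a second such ramp.

Its scales sum to at most $7Q_\alpha$. In each subnet with $\alpha_s=\alpha$, the top link of the first ramp has weight $m_s/|A_s|$ on $A_s$ and zero on the rest of that subnet. The top link of the second ramp is assigned to $A_s'$ in the same way. All other weights are 1. Every subnet average is 1, and top links have $|c_{ij}-1|\le1/\alpha\le Q_\alpha\delta_2/L$. So the weight conditions in (8) hold.

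Suppose the part of (9) belonging to this segment lies in a subnet with $\alpha_s=\alpha$ and spans no DS exchange. Among the clients making $\mathsf p_j$ for its noisy links, let $v$ minimize $\tau_v$. By (10), the segment takes $\Omega(Q_\alpha\tau_v)$ rounds. By (P1), the sequence travels from $A_s$ through $v$ to $A_s'$, which takes at least $e_v$ rounds. By (11), the duration is therefore

$$\Omega(Q_\alpha\tau_v+e_v)=\Omega(Q_\alpha\Psi/L).\tag{12}$$

A *period* consists of $Q_*$ noisy links, followed by $Q_*/Q_\alpha$ copies of the $\alpha$-segment for each $\alpha$ above. Its scales sum to at most $8JQ_*$, so a chain of $\lfloor\Sigma_0/(8JQ_*)\rfloor$ periods is admissible.

At most $T$ periods span a DS exchange. Every other period stays within one subnet and lasts $\Omega(Q_*\Psi/L)$ rounds, by (10) if that subnet is slow and by (12) if it is fast. Thus

$$\frac{\Sigma_0}{8JQ_*}\le1+T+O\Big(\frac{KTL}{Q_*\Psi}\Big)=O\Big(\frac{KTL}{Q_*\Psi}\Big),$$

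where the last step uses $Q_*\le8LK/\Psi$. This gives the third term. The largest of the three bounds is at least a third of their sum. ∎

Let $\mu_s=\min_{v\in\mathcal C_s}\bar D_v$. Call subnet $s$ *$\alpha_0$-spread* if it has two sets of at least $\alpha_0m_s$ clients at distance at least $\alpha_0\mu_s$. Paths, rings, grids of fixed dimension and graphs of bounded diameter are $\alpha_0$-spread with $\alpha_0$ independent of their size.

**Corollary 2 (Optimality).** *Suppose the links are bidirectional, $K\ge D$, $m\le2n/3$ and $\epsilon^2\le c_0L\Delta$. Under any sampling rule, the least number $T^*$ of global rounds of an $\epsilon$-accurate algorithm satisfies*

$$\Omega\Big(1+\frac{\Delta\,\mathcal R}{\kappa K\epsilon^2}\Big)\le T^*\le O\Big(1+\frac{\Delta\,\mathcal R}{K\epsilon^2}\Big).$$

*One may take $\kappa=\log^2(2m)$ on every such network, $\kappa=\log(2m)$ if all subnets have the same graph, and $\kappa=\alpha_0^{-2}$ if all subnets are $\alpha_0$-spread.*

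*Proof.* The upper bound is Theorem 1. Since $K\ge D$,

$$\mathcal R\le LB/n+2\delta_1K+2\min\{LK,\min_v\Lambda_v\},$$

and the truncation in $e_v$ has no effect. It remains to choose the sets in Theorem 2. Let $\Lambda_s^*=\min_{v\in\mathcal C_s}\Lambda_v$.

If $\delta_2\mu_s\le\Lambda_s^*/6$, take a client $o$ attaining $\mu_s$ and set $A_s=A_s'=\mathcal B(o,2\mu_s)$. Markov's inequality allows $\alpha_s=1/2$. Since $\bar D_v\le\operatorname{dist}(v,A_s)+3\mu_s$, every $v\in\mathcal C_s$ satisfies

$$L\tau_v+\alpha_s\delta_2e_v\ge\Lambda_v-3\delta_2\mu_s\ge\Lambda_s^*/2.$$

Otherwise take the sets of Lemma 5, with $\alpha_s$ their smaller relative size rounded down to a power of two. Then

$$\alpha_s\delta_2e_v\ge\alpha_s\delta_2\operatorname{dist}(A_s,A_s')=\Omega\big(\Lambda_s^*/\log(2m)\big).$$

We have $J=O(\log(2m))$ in general, and $J=1$ for identical graphs. For spread subnets, use their defining sets in the second case. This gives $\alpha_s\delta_2e_v\ge\alpha_0^2\Lambda_s^*/6$ and $J\le2$. ∎

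For example, on $S\ge2$ rings of $m\ge3$ clients with $K\ge m$, we have $\tau_v\asymp\sqrt B+B/m$ and $\bar D_v\asymp m$. Therefore

$$T^*\asymp1+\frac\Delta{\epsilon^2}\min\Big\{L+\frac{LB}{nK},\ \ \delta_1+\frac{\delta_2m+L\sqrt B+LB/m}K\Big\}.$$

Theorem 2 also covers serverless networks. With $S=T=1$, identical losses and small enough $\epsilon^2/(L\Delta)$, it gives $K=\Omega(L\Delta\epsilon^{-2}\min_v\tau_v)$. For unit computation and link times, this removes the $\log n$ gap of [16] and applies to all randomized algorithms.

### C. Learning-Efficiency Co-Optimization

Theorem 1 does not depend on $h_s$, so we take $h_s=1$. Suppose a DS exchange then costs $E$ and a D2D round costs $E'$. Put $\Lambda=\min_v\Lambda_v$ and $\delta=\delta_1+\epsilon^2/\Delta$. For $K\ge D$, Algorithm 1 costs

$$O\Big(\frac\Delta{\epsilon^2}\Big(\delta+\frac\Lambda K\Big)(E+KE')\Big).$$

Up to rounding, this is minimized by $K=\max\{1,D,\sqrt{\Lambda E/(\delta E')}\}$. When the last entry is the largest, the cost is $O(\Delta\epsilon^{-2}(\delta E+\Lambda E'))$. Smoothness, noise and in-subnet heterogeneity are then paid for entirely at the D2D price.

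## V. Conclusion

We improved the non-convex guarantee of [1], [2] and showed that the new rate is optimal or nearly so once $K\ge D$. With enough D2D rounds, the number of DS exchanges is governed by the curvature mismatch between subnets.

The upper bound is for a new algorithm, which needs shortest-path trees and bounds on the problem constants; it is not a sharper analysis of SD-GT itself. We do not determine the optimal rate for $K<D$ or treat strongly convex losses, and we report no experiments.

## Appendix

### A. Notation

Let $\chi(u)=3u^2-2u^3$ on $[0,1]$, extended by 0 to the left and by 1 to the right. It is nondecreasing and 6-smooth, and $(\chi')^2\le12\chi$. Let $\Phi(u)=2+\arctan u\in(0,4)$. Define $\eta\ge0$ by $\eta(0)=0$ and $\eta'(u)=-\chi(-u-1)$.

Fix a chain, put $\Sigma=\sum_j\theta_j$, and fix an integer width $w\ge1$. For $\zeta\in\mathbb R^{N\times w}$, set $u_{jk}=\sqrt w\,\zeta_{jk}/\theta_j$. With $\psi_0=1$, define

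$$\psi_j=\chi\Big(\frac3w\sum_k\chi(u_{jk}-1)-1\Big),\qquad\phi_j=\frac1w\sum_k\Phi(u_{jk}),\qquad\pi_j=\psi_{j-1}\prod_{l=j}^N(1-\psi_l).$$

The links, a penalty, and the noise are

$$G_j=-\theta_j\psi_{j-1}\phi_j,\qquad G_0=\sum_{j,k}\frac{\theta_j}w\eta(u_{jk}),\qquad\nu(\zeta;\xi)=\sum_{j\text{ noisy}}\pi_j\big(\phi_j-\Phi(u_{j\xi})\big),$$

where $\xi$ is uniform on $\{1,\dots,w\}$. Put $G^{(i)}=G_0+\sum_{j\ge1}c_{ij}G_j+\nu$. Its mean over $i$ and $\xi$ is $G=\sum_{j\ge0}G_j$.

Coordinate $(j,k)$ is *quiet* if $|u_{jk}|\le1$. In that case $\chi'(u_{jk}-1)=\eta'(u_{jk})=0$, so

$$\frac{\partial G^{(i)}}{\partial\zeta_{jk}}=-\frac{\Phi'(u_{jk})}{\sqrt w}\cdot\begin{cases}\psi_{j-1}-\pi_j+w\pi_j\mathbf 1\{k=\xi\}&\text{if }j\text{ is noisy},\\ c_{ij}\psi_{j-1}&\text{otherwise.}\end{cases}\tag{13}$$

Finally, for $U\in\mathbb R^{d\times Nw}$ and $R\ge1$, let

$$\omega(x)=\chi\Big(2-\frac{\|x\|^2}{R^2}\Big),\qquad H_i(x;\xi)=\omega(x)\,G^{(i)}(U^\top x;\xi)+\frac{\|x\|^2}{120\Sigma}.$$

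Let $H$ be the mean of $H_i$ over $i$ and $\xi$.

### B. Supporting Lemmas

**Lemma 1 (Descent lemma).** *Let $x^{l+1}=x^l-\gamma\hat g^l$, where $\gamma=1/(2(L+\Gamma))$ and $\Gamma\ge0$. If $\|\hat g-\nabla f(x)\|_M\le\epsilon/2+\gamma\Gamma\|\hat g\|_M$ and $M\ge8(L+\Gamma)\Delta/\epsilon^2$, then $\|\nabla f(x)\|_M\le\epsilon$.*

*Proof.* Smoothness gives the standard inequality

$$f(x^{l+1})\le f(x^l)-\frac\gamma2\Big(\|\nabla f(x^l)\|^2+(1-L\gamma)\|\hat g^l\|^2-\|\hat g^l-\nabla f(x^l)\|^2\Big).$$

Sum over $l$ and take expectations. We have $1-L\gamma\ge\frac12$ and $\|\hat g-\nabla f(x)\|_M^2\le\frac12\epsilon^2+\frac12\|\hat g\|_M^2$. Hence $\|\nabla f(x)\|_M^2\le2\Delta/(\gamma M)+\epsilon^2/2\le\epsilon^2$. ∎

**Lemma 2 (Hard instance lemma).** *There are absolute constants $c_0,c_1,c_2>0$ with the following property. Take an admissible chain and $w=\max\{1,\lfloor c_1\sigma^2/\epsilon^2\rfloor\}$. Let $R$ be large enough and $\|U^\top U-I\|$ small enough, in terms of $\Sigma$ only. Put $\ell=c_2L$ and*

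$$f_i(x;\xi)=\frac{(240\epsilon)^2}\ell H_i\Big(\frac{\ell x}{240\epsilon};\xi\Big).$$

*These losses satisfy Assumptions 1 and 3, condition (6), and $f(0)-\inf f\le\Delta$. Moreover, $\|\nabla H(x)\|\ge1/120$ unless $\|x\|\le R$ and $\psi_N(U^\top x)=1$.*

*Proof.* We may assume $\|U\|\le2$. Write $C_\Sigma$ for quantities depending only on $\Sigma$, and note that $N\le\Sigma$.

*Smoothness.* The functions $\psi_j$ and $\phi_j$ are bounded, $O(1/\theta_j)$-Lipschitz and $O(1/\theta_j^2)$-smooth, uniformly in $w$. Adjacent scales are comparable, so $G_j$ is $O(1)$-Lipschitz and $O(1/\theta_j)$-smooth for $j\ge1$. Links of the same parity involve disjoint variables. Hence any combination $\sum_{j\ge1}a_jG_j$ is $O(\beta)$-smooth, where $\beta=\max_j|a_j|/\theta_j$. Its value and gradient are bounded by $\beta C_\Sigma$. The penalty $G_0$ is 6-smooth, $\sqrt N$-Lipschitz, and zero at the origin.

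The cutoff $\omega$ is $O(1/R)$-Lipschitz and $O(1/R^2)$-smooth, and it vanishes for $\|x\|\ge2R$. Composing with $U^\top$ and multiplying by $\omega$ thus increases these smoothness bounds by a factor of at most $4+C_\Sigma/R$.

Apply this with $a_j=c_{ij}$, with $a_j=c_{ij}-1$, and with the subnet averages of the latter. By (8), $\beta$ is at most $3$, $\delta_2/L$ and $\delta_1/L$, respectively. Rescaling multiplies smoothness constants by $\ell$, so a small $c_2$ gives Assumption 1 and (6).

*Initial gap.* We have $H(0)\le0$ and $H\ge-4\Sigma$. The gap of $f$ is therefore at most $4(240\epsilon)^2\Sigma/\ell$, which is at most $\Delta$ for small $c_0$.

*Variance.* Clearly $\mathbb E_\xi\nu=0$, and $\nu=0$ if $w=1$. Put $\Pi_l=\prod_{l'>l}(1-\psi_{l'})$. Telescoping gives

$$\sum_j\pi_j\le1,\qquad\sum_{l\ge1}\psi_l\Pi_l\le1,\qquad\sum_j\Big|\frac{\partial\pi_j}{\partial\psi_l}\Big|\le2\Pi_l.$$

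In the last sum, $j=l+1$ contributes at most $\Pi_l$, and the indices $j\le l$ together contribute $\Pi_l$. Also, $(\chi')^2\le12\chi$ implies $\|\nabla\psi_l\|^2=O(\psi_l)$, and these gradients have disjoint supports. Since $|\phi_j-\Phi(u_{j\xi})|\le4$ and noisy links have scale 1,

$$\|\nabla\nu\|\le(1+\sqrt w)\sum_j\pi_j+8\Big(\sum_l\Pi_l^2\|\nabla\psi_l\|^2\Big)^{1/2}=O(\sqrt w).$$

Together with $|\nu|\le4$, this bounds the variance of $\nabla f_i(x;\xi)$ by $O(\epsilon^2w)$. For $w>1$ and small $c_1$, that is at most $\sigma^2$.

*Large gradient.* If $\|x\|>R$, then $\|\nabla H(x)\|\ge R/(60\Sigma)-C_\Sigma\ge1$. Now let $\|x\|\le R$ and $\zeta=U^\top x$, and suppose $\psi_N<1$. Take the first $j$ with $\psi_j<1$. Then $\psi_{j-1}=1$, and the set $\mathcal I=\{k:u_{jk}<2\}$ has more than $w/3$ elements. The link $G_{j+1}$, if present, is nonincreasing in $\zeta_{jk}$. So for $k\in\mathcal I$,

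$$\frac{\partial G}{\partial\zeta_{jk}}\le\frac{\eta'(u_{jk})-\Phi'(u_{jk})}{\sqrt w}\le-\frac1{5\sqrt w}.$$

Let $a$ have entries $1/\sqrt w$ at $(j,k)$ for $k\in\mathcal I$, and zeros elsewhere. Then $\|a\|\le1$, $\langle a,\nabla G\rangle\le-1/15$ and $\langle a,\zeta\rangle\le2\Sigma$. Since $\nabla H(x)=U\nabla G(\zeta)+x/(60\Sigma)$,

$$\langle Ua,\nabla H(x)\rangle\le-\frac1{15}+\frac1{30}+C_\Sigma\|U^\top U-I\|\le-\frac1{60}.$$

The claim follows from $\|Ua\|\le2$. ∎

From here on, queries are written in the variables of $H_i$. A query at $x$ by client $i$ *exposes* $(j,k)$ if $\|x\|<2R$ and $\partial G^{(i)}/\partial\zeta_{jk}\ne0$ at $(U^\top x;\xi)$.

**Lemma 3 (Embedding lemma).** *For large enough $d$, every algorithm admits a matrix $U$ as in Lemma 2 such that the following event has probability at least $1/2$: at each query with $\|x\|<2R$, every coordinate not exposed in its past is quiet.*

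*Proof.* Give $U$ independent $\mathcal N(0,1/d)$ entries. There are $n_0=nKT+1$ queries. Fix a query $\mathsf p$ and a column $U_{jk}$. Condition on the other columns, the algorithm's random seed, and all samples $\xi$.

Run the queries in the past of $\mathsf p$ in time order, followed by $\mathsf p$, but delete the term $\omega(x)U_{jk}\,\partial G^{(i)}/\partial\zeta_{jk}$ from each response. In this modified run, a query point depends on $U_{jk}$ only through the inner products of $U_{jk}$ with earlier query points.

Orthonormalize these points in order. Given the preceding coefficients, the coefficient of $U_{jk}$ along each new direction is $\mathcal N(0,1/d)$. The projection of $U_{jk}$ onto their span thus has expected squared norm at most $n_0/d$.

If $(j,k)$ is not exposed in the past of $\mathsf p$, induction shows that the true and modified query points agree. If in addition $\mathsf p$ has $\|x\|<2R$ and $(j,k)$ is not quiet there, the projection has norm above $1/(2R\sqrt w)$. By Markov's inequality, this has probability at most $4R^2wn_0/d$.

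The union bound over the $n_0Nw$ pairs tends to zero as $d\to\infty$. Also $U^\top U\to I$ in probability. Averaging over $U$ yields a fixed matrix with both properties. ∎

**Lemma 4 (Progress lemma).** *For every $\epsilon$-accurate algorithm and every admissible chain, there are queries (9) satisfying (P1) and (P2).*

*Proof.* Run the algorithm on the instance of Lemmas 2 and 3, with $x^0=0$. With probability at least $3/4$, its output has $\|\nabla f\|<2\epsilon$, that is, $\|\nabla H\|<1/120$. Fix an outcome on which this and the event of Lemma 3 both hold.

Define the *level* of a query as the largest $j$ with $\psi_j(U^\top x)>0$, or as 0 if $\|x\|\ge2R$. By Lemma 2, the output has level $N$. We construct (9) backward, starting from the output and $j=N$.

Given a query of level at least $j\ge1$, let $\mathsf p_j$ be an earliest query of level at least $j$ among it and its past. Let $j'\ge j$ be the level of $\mathsf p_j$. Since $\psi_{j'}>0$, more than $w/3$ coordinates $(j',k)$ are not quiet at $\mathsf p_j$. Each of them is therefore exposed in its past.

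For each such coordinate, choose an earliest query in that past which exposes it. By transitivity and Lemma 3, the coordinate is quiet at the chosen query. Formula (13) shows that this query has $\psi_{j'-1}>0$ and is made by a client with $c_{ij'}>0$. Its level is less than $j$. So $j'=j$, and its level is exactly $j-1$.

At the chosen queries we thus have $\pi_j=\psi_{j-1}$. If link $j$ is noisy, (13) forces $k=\xi$. Distinct coordinates then have distinct chosen queries, so there are more than $w/3=\Omega(B)$ of them.

Let $\mathsf e_j$ be an earliest chosen query. Properties (P1) and (P2) hold for $j$. If $j>1$, repeat the construction from $\mathsf e_j$, which has level $j-1$. ∎

**Lemma 5 (Separation lemma).** *If $m_s\ge2$, there are sets $A,A'\subseteq\mathcal C_s$ with*

$$\frac{\min\{|A|,|A'|\}}{m_s}\operatorname{dist}(A,A')=\Omega\Big(\frac{\mu_s}{\log(2m_s)}\Big).$$

*Proof.* We use the region-growing argument of [22]. Let $g/8>0$ be the maximum of the left side over nonempty sets.

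While clients remain, pick one of them, $o$. Take the least $r\in\{0,g,2g,\dots\}$ such that $\mathcal B(o,r+g)$ contains at most twice as many remaining clients as $\mathcal B(o,r)$. Then $r\le g\log_2m_s$. Call the remaining clients of the smaller ball a *core*, and remove those of the larger ball.

The cores contain at least half of the subnet, and their mutual distances exceed $g$. If each had fewer than $m_s/8$ clients, they could be merged into two sets of at least $m_s/8$ clients, contradicting the definition of $g$. So some core $A$, with center $o$, has at least $m_s/8$ clients.

By the definition of $g$, the fraction of clients at distance at least $t$ from $A$ is at most $g/t$. Hence

$$\mu_s\le\bar D_o\le g\log_2m_s+\sum_{t=1}^{m_s}\frac gt=O(g\log(2m_s)).\qquad∎$$

The last lemma serves only to complete the comparison with (2) when $K<p^2\ln m$. It uses the gradient table of SAG [23].

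**Lemma 6 (Small-$K$ lemma).** *Under Assumptions 1–3 and uniform sampling that is independent across rounds, accuracy $\epsilon$ is attainable with*

$$T=O\Big(1+\frac DK+\frac{L\Delta}{\epsilon^2}\Big(\frac1p+\frac B{nK}\Big)\Big).$$

*Proof.* Again assume $\epsilon^2\le2L\Delta$. Each client stores a gradient estimate with batch size $b=\lceil100B/n\rceil$. The server steps along the mean $\hat g^l$ of the stored estimates, initialized by one global aggregation at $x^0$.

For each $l\ge1$, the server offers $x^l$ for $\lceil4/p\rceil$ global rounds, waits $\lceil b/K\rceil$ rounds, and collects for $\lceil4/p\rceil$ rounds. A client sampled in both phases replaces its estimate and uploads the change. Since $h_s/m_s\ge p/2$, a client fails to do so with probability at most $2e^{-2}<1/3$, independently of the past.

Let $V_l$ be the expected squared distance from $x^l$ to the point of a stored estimate, averaged over clients. Then

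$$V_0=0,\qquad V_{l+1}\le\tfrac23V_l+\tfrac23\gamma^2\mathbb E\|\hat g^l\|^2,$$

so $\frac1M\sum_{l<M}V_l\le2\gamma^2\|\hat g\|_M^2$. Conditional on the sampling sequence, the stored noise terms are distinct martingale differences. Thus $\|\hat g-\nabla f(x)\|_M\le\sigma/\sqrt{nb}+2L\gamma\|\hat g\|_M$. Lemma 1 with $\Gamma=2L$ finishes the proof. ∎
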